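\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sm}{\sigma^2_{\mathrm{MLE}}}
\newcommand{\rhom}{\rho_{\mathrm m}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

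\title{The Cost of Mis-specification in Stochastic Gradient Descent for Least Squares: maximal step sizes, mini-batching, and worst-case risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how much model mis-specification costs mini-batch, tail-averaged stochastic gradient descent (SGD) in least squares regression. Jain, Kakade, Kidambi, Netrapalli and Sidford showed that the method reaches the minimax rate if its step size is reduced by a factor $\rhom\in[1,d]$, and asked for the largest step size with this property.

Under the same assumptions, we replace $\rhom$ by a number $\rho_*\le\rhom$, the value of a matrix transport problem built from the Hessian $H$ and the noise covariance $\Sigma$. For every Hessian, there is a $\Sigma$ for which the gain is of order $d$. We then show that $\rho_*$ is optimal up to a universal constant for \emph{every} pair $(H,\Sigma)$, commuting or not, and every fourth moment bound $R^2\ge4\Tr H$.

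The same transport problem describes the worst-case risk at finite horizons. We give dimension-free upper and lower bounds for every initial point, batch size, burn-in length and averaging window. The variance terms match up to universal factors. The bias terms match up to universal factors and a universal constant in the rate of exponential decay.
\end{abstract}

\section{Introduction and Problem Setup}

SGD with a constant step size forgets its initial point quickly, and averaging its later iterates removes most of the noise. For a well-specified linear model, these two effects are compatible at large step sizes. For a mis-specified model they can conflict. The iterates fluctuate most in the noisiest directions, and the randomness of the covariates carries these fluctuations into other directions, where they may be more costly.

The main theorem of \citet{jain18} controls this effect by assuming that every direction fluctuates as much as the worst one. This paper computes how much can really be carried from one direction to another.

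\subsection{Problem Setup and Notations}

For $(x,y)\sim\mathcal D$ on $\mathbb R^d\times\mathbb R$, let $L(w)=\frac12\E(y-\ip wx)^2$ have minimizer $w^*$, and put $\epsilon=y-\ip{w^*}x$. Define
\[
H=\E[xx^\top],\qquad \Sigma=\E[\epsilon^2xx^\top],\qquad \cM Y=\E[(x^\top Yx)xx^\top].
\]
Matrices carry the trace inner product. A linear map on symmetric matrices is called \emph{positive} if it preserves positive semidefinite (PSD) matrices.

\subsubsection{Assumptions}
\begin{itemize}
\item[($\mathcal A1$)] The moments above are finite, and $\cM I\preceq R^2H$.
\item[($\mathcal A2$)] $H\succ0$.
\end{itemize}
For a fixed $w^*$, let $\cP(H,\Sigma,R)$ be the class of all such distributions with the given $H$ and $\Sigma$. Jensen's inequality gives $R^2\ge\Tr H$.

\subsubsection{Important Quantities}
Write $H=\sum_j\lambda_jE_j$, where $E_j=e_je_j^\top$, the $e_j$ are orthonormal, and $\lambda_1\ge\dots\ge\lambda_d=\mu$. Let $\kappa=\lambda_1/\mu$ and $\cL Y=HY+YH$. The inverse $\cL^{-1}Y=\int_0^\infty e^{-tH}Ye^{-tH}dt$ is a positive map. Set
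\[
A=\cL^{-1}\Sigma,\qquad \sm=\Tr(H^{-1}\Sigma)=2\Tr A,\qquad \rhom=\frac{d\|A\|_2}{\Tr A}.
\]
Whenever we divide by $\Tr A$, we assume $\Sigma\neq0$. With our normalization of $L$, the asymptotic risk of the empirical risk minimizer on $n$ samples is $\sm/(2n)$. We call $O(\sm/n)$ the minimax rate.

\subsubsection{Mini-Batching and Tail-Averaging}
The algorithm has step size $\gamma$, batch size $b$, burn-in $s\ge0$ and window $N\ge1$. It runs for $T=s+N$ steps on $n=bT$ independent samples:
\[
w_t=w_{t-1}+\frac\gamma b\sum_{i=1}^b(y_{ti}-\ip{w_{t-1}}{x_{ti}})x_{ti},\qquad \bar w=\frac1N\sum_{t=s+1}^Tw_t.
\]
Let $\Risk=\E L(\bar w)-L(w^*)$, $\Delta_0=L(w_0)-L(w^*)$ and $X=(w_0-w^*)(w_0-w^*)^\top$. Our upper bounds hold whenever
\begin{equation}\label{eq:step}
0<\gamma\le\frac b{R^2+(b-1)\lambda_1}.
\end{equation}
This is the range that \citet{jain18} allow for well-specified models. It implies $\gamma\lambda_1\le1$ and $q:=\gamma R^2/b\le1$.

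\subsection{This Paper's Contributions}

Theorem~1 of \citet{jain18} states that, for $\gamma\le b/(R^2\rhom+(b-1)\lambda_1)$,\footnote{The first constant is printed there as $2$. The proof uses $\mu\|w_0-w^*\|^2\le\Delta_0$, where the valid bound is $2\Delta_0$, so it yields $4$.}
\begin{equation}\label{eq:old}
\Risk\le\frac{4(1-\gamma\mu)^s}{\gamma^2\mu^2N^2}\Delta_0+\frac{4\sm}{bN}.
\end{equation}
We strengthen this result in three ways, keeping the algorithm and the assumptions.
\begin{itemize}
\item Theorem~\ref{thm:main} proves \eqref{eq:old} with $\rhom$ replaced by a smaller quantity $\rho_*$. The step size, and with it the exponential rate of the bias, can increase by a factor $(d+1)/2$.
\item Theorem~\ref{thm:lower} shows that the new step size is maximal, up to a universal constant, on every class $\cP(H,\Sigma,R)$ with $R^2\ge4\Tr H$. This answers the question in \citet[Section~3]{jain18} in terms of the parameters of their theorem. Their lower bound treats one pair $(H,\Sigma)$ in each dimension.
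\item Theorem~\ref{thm:finite} gives two-sided bounds on the worst-case risk at each finite horizon, with no explicit dependence on $d$ or $\mu$.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
&Fourth moment&Noise enters through&Lower bound\\\hline
\citet{jain18}&$\cM I\preceq R^2H$&$\sm,\ \rhom$&one example\\\hline
\citet{jain17}&$\cM I\preceq R^2H$&$\sm,\ \bar\sigma^2$&none\\\hline
\begin{tabular}{@{}l@{}}\citet{zou21}\\\citet{zhao26}\end{tabular}&$\cM Y\preceq\alpha\ip HYH$&$\bar\sigma^2$&well-specified models\\\hline
This paper&$\cM I\preceq R^2H$&the matrix $\Sigma$&every $(H,\Sigma)$\\\hline
\end{tabular}
\caption{Bounds for tail-averaged SGD, with $\bar\sigma^2=\|H^{-1/2}\Sigma H^{-1/2}\|_2$. The condition involving $\alpha$ is required for all PSD $Y$. Our lower bounds concern the worst case over $\cP(H,\Sigma,R)$ with $R^2\ge4\Tr H$.}
\end{table}

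\textit{Paper organization:} Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:results} states the results, Section~\ref{sec:outline} explains the proofs, and Section~\ref{sec:examples} gives examples. Complete proofs are in the appendix.

\section{Related Work}\label{sec:related}

\textit{Mis-specified models:} The analysis of averaged SGD through operators on covariance matrices is due to \citet{defossez15}, following \citet{polyak92} and \citet{bach13}. The closest result to Theorem~\ref{thm:main}, besides \eqref{eq:old}, is that of \citet{jain17}. For $b=1$, they bound the variance by $1+\frac q{1-q}\rho_{\rm misspec}$ times the optimal value, where $\rho_{\rm misspec}=d\bar\sigma^2/\sm\ge\rhom$. We borrow their way of stating the bound as a square of a sum, which preserves the leading constant.

\textit{Dimension-free bounds:} \citet{muecke19} study tail-averaging and mini-batching in nonparametric regression. \citet{zou21} give upper and lower bounds in terms of the spectrum of $H$. \citet{zhao26} make these bounds match under a feedback condition, and identify the transfer of initial error from fast to slow directions during burn-in. Their matching bounds assume homoscedastic noise and two-sided comparisons of the fourth moment with $Y\mapsto\ip HYH$. In that setting, their bounds hold for each distribution and have the exact decay exponent, which ours do not. We treat arbitrary $\Sigma$ under the weaker assumption ($\mathcal A1$), with no feedback condition. \citet{derezinski26} established the $O(1/T)$ rate for the last iterate on noiseless problems. Theorem~\ref{thm:finite} recovers that rate with a worse constant.

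\textit{Other algorithms:} Streaming SVRG \citep{frostig15} avoids the loss from mis-specification by evaluating two gradients per sample. \citet{chen26} analyze an accelerated method whose mis-specification term is proportional to $\tilde\kappa\Tr\Sigma$, where $\cM H^{-1}\preceq\tilde\kappa H$. Our lower bounds concern SGD and do not apply to these methods.

\textit{Techniques:} Expanding SGD in powers of the Hessian fluctuation goes back to \citet{aguech00} and is used by \citet{bach13}. Bounding doubly substochastic maps by rearrangement is classical \citep{hlp}, and transport between positive matrices has been studied in quantum mechanics \citep{golse16}. To our knowledge, the transport description of the risk of SGD and the distributions that attain it are new.

\section{Main Results}\label{sec:results}

\textit{The transport problem:} A \emph{plan} is a list of PSD matrices $G_1,\dots,G_d$ with
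\begin{equation}\label{eq:plan}
\Tr G_j\le\lambda_j\quad\text{for all }j,\qquad\sum_jG_j\preceq H.
\end{equation}
For a nonnegative function $f$ and a PSD matrix $Y$, define
\begin{equation}\label{eq:OT}
\OT(f,Y)=\max_{\text{plans}}\sum_jf(\lambda_j)\ip{G_j}Y,\qquad\qquad \rho_*=\frac{\OT(h^{-1},A)}{\Tr A}.
\end{equation}
Here $h^{-1}$ denotes the function $h\mapsto1/h$. The maximum is a semidefinite program. One can read $\ip{G_j}Y$ as the noise that an error with covariance $Y$ sends into direction $e_j$, and $f(\lambda_j)$ as the price of noise in that direction.

If $\Sigma$ is diagonal in the basis $(e_j)$, only the entries $\pi_{ij}=(G_j)_{ii}$ matter. Then
\[
\rho_*\,\sm=\max\Big\{\sum_{i,j}\pi_{ij}\,\frac{\Sigma_{ii}}{\lambda_i}\,\frac1{\lambda_j}\ :\ \pi\ge0,\ \sum_i\pi_{ij}\le\lambda_j,\ \sum_j\pi_{ij}\le\lambda_i\Big\}.
\]
This is solved by sorting: the directions with the largest $\Sigma_{ii}/\lambda_i$ are matched to those with the smallest $\lambda_j$.

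\textit{Mini-batch tail-averaged SGD in the mis-specified case:} Define
\[
\gamma_*=\frac b{R^2\rho_*+(b-1)\lambda_1}.
\]

\begin{theorem}\label{thm:main}
For every distribution in $\cP(H,\Sigma,R)$, all $b,s,N$, and every $\gamma$ satisfying \eqref{eq:step},
\begin{equation}\label{eq:main}
\Risk\le\left(\sqrt{\frac{2(1-\gamma\mu)^s}{\gamma^2\mu^2N^2}\Delta_0}+\sqrt{\Big(1+\frac{2\gamma R^2\rho_*}b\Big)\frac{\sm}{2bN}}\right)^2.
\end{equation}
In particular, for $\gamma\le\gamma_*$,
\[
\Risk\le\frac{4(1-\gamma\mu)^s}{\gamma^2\mu^2N^2}\Delta_0+\frac{3\sm}{bN}.
\]
\end{theorem}

The next lemma shows that this implies \eqref{eq:old}. It also finds the largest value of $\rho_*$ for a given Hessian.

\begin{lemma}\label{lem:rho}
Let $d_H=\max\{\sum_jp_j:p\in[0,1]^d,\ \sum_jp_j\lambda_j\le\lambda_1\}$, so that $d_H\le\min\{d,\kappa\}$. Then
\[
1\le\rho_*\le\min\{\rhom,d_H\}.
\]
For every $H$, the choice $\Sigma=E_1$ gives $\rho_*=d_H$, and the choice $\Sigma=H+d\mu E_d$ gives $\rho_*=1$ and $\rhom=(d+1)/2$.
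\end{lemma}

\subsection{Maximal Learning Rates and Batch Sizes}

\begin{theorem}\label{thm:lower}
Let $H\succ0$ and $0\ne\Sigma\succeq0$ be arbitrary, and let $R^2\ge4\Tr H$. There is a distribution in $\cP(H,\Sigma,R)$, with $\|x\|\le R$, bounded noise and $\E[\epsilon\mid x]=0$, such that for all $w_0,b,s$ and all $0<\gamma<2/\lambda_1$,
\[
\liminf_{N\to\infty}\frac{\Risk}{\sm/(2bN)}\ge1+\frac{\gamma R^2\rho_*}{128\,b}.
\]
\end{theorem}

\textit{Remarks:} In the range \eqref{eq:step}, the two theorems show that the worst-case limiting ratio to the optimal risk is $1+\Theta(\gamma R^2\rho_*/b)$. If a step size $\gamma<2/\lambda_1$ keeps this ratio below $K$ on the whole class, then $\gamma\le(128K+2)\gamma_*$. The restriction $\gamma<2/\lambda_1$ is needed even for the mean iterate to converge. Thus $\gamma_*$ is the maximal learning rate up to a constant. It grows linearly in $b$, up to a factor of two, until $b=1+R^2\rho_*/\lambda_1$. If $\Sigma$ is unknown, Lemma~\ref{lem:rho} shows that $d_H$ is the right replacement for $\rho_*$.

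\textit{A single distribution:} A particular member of the class may tolerate a larger step, depending on all of $\cM$. For completeness we describe that threshold too. It follows quickly from a limiting variance formula of the kind derived by \citet{defossez15}. Let
\[
\cM_bY=\tfrac1b\cM Y+\tfrac{b-1}bHYH,\qquad\cK=\cL^{-1}\cM_b,\qquad c_k=\Tr(\cK^kA)/\Tr A.
\]
Let $\Lambda$ be the spectral radius of $\cK$, so that $1/\Lambda$ is the divergence threshold of \citet{jain18}. Let $\Gamma$ be the largest of $\Lambda$ and the numbers $c_k^{1/k}$ with $1\le k\le\log_2\sqrt{d\kappa}$.

\begin{lemma}\label{lem:single}
Let $w_0=w^*$ and $0<\gamma<1/\Lambda$. The limit $\cI(\gamma)=\lim_{N\to\infty}2bN\,\Risk/\sm$ exists and is at least $\gamma\Gamma/4$. If $\gamma\le1/(4\Gamma)$, it is at most $2$.
\end{lemma}

\subsection{The Worst-Case Risk at a Finite Horizon}

Let $B=I-\gamma H$, $\cG_tY=\gamma\sum_{r=0}^{t-1}B^rYB^r$ and $\cG=\cG_T$. Both the bias and the variance are described by the functional
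\[
\Psi(f,Y)=\ip{f(H)}Y+\frac{\gamma R^2}b\,\OT(f,\cG Y),
\]
applied to the weights
\[
\phi_c(h)=e^{-c\gamma sh}\min\Big\{h,\frac1{\gamma^2N^2h}\Big\},\qquad\nu(h)=\min\Big\{\gamma^2Th,\ \gamma,\ \frac1{Nh}\Big\}.
\]

\begin{theorem}\label{thm:finite}
There is a universal constant $C$ such that the following hold for all $H\succ0$, $\Sigma\succeq0$, $w_0$, $b$, $s$ and $N$.
\begin{itemize}
\item[(a)] Under \eqref{eq:step}, every distribution in $\cP(H,\Sigma,R)$ satisfies
\[
\Risk\le C\Big(\Psi(\phi_{1/4},X)+\frac1b\Psi(\nu,\Sigma)\Big).
\]
\item[(b)] If $R^2\ge4\Tr H$, $\gamma\lambda_1\le1/2$ and $T\ge2$, some distribution in $\cP(H,\Sigma,R)$ satisfies
\[
\Risk\ge\frac1C\Big(\Psi(\phi_4,X)+\frac1b\Psi(\nu,\Sigma)\Big).
\]
\end{itemize}
\end{theorem}

The two expressions differ only in the constant in the exponent. In particular, for $w_0=w^*$ the theorem determines the worst-case risk up to a universal factor. The final iterate is the case $N=1$.

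\textit{Stronger moment assumptions:} Further information about $\cM$ can be added as constraints on the plan.

\begin{corollary}\label{cor:more}
Let $\cF$ be a set of vectors $g\in[0,\infty)^d$ such that $\cM(\sum_jg_jE_j)\preceq R^2H$. Define $\OT_\cF$ by adding the constraints $\sum_jg_jG_j\preceq H$, $g\in\cF$, to \eqref{eq:plan}. Then \eqref{eq:main} and Theorem~\ref{thm:finite}(a) hold with $\OT$ replaced by $4\,\OT_\cF$.
\end{corollary}

If $\cM Y\preceq\alpha\ip HYH$ for PSD $Y$, we may impose $R^2G_j\preceq\alpha\lambda_jH$. This gives $R^2\OT_\cF(f,Y)\le\alpha\Tr(Hf(H))\ip HY$, the product form found in \citet{zou21}. If $\cM H^{-1}\preceq\tilde\kappa H$, we get $R^2\OT_\cF(h^{-1},A)\le\tilde\kappa\Tr(\Sigma)/2$, the quantity that appears in \citet{chen26}.

\section{Proof Outline}\label{sec:outline}

SGD is gradient descent plus a martingale. When the current error has second moment $Y$, the random covariates add noise whose covariance is proportional to
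\[
\cV Y=\frac\gamma b(\cM Y-HYH).
\]
This noise accumulates through $\cG$ and is fed back through $\cV$. The key observation is that $\cN=(\cV\cG)^{k-1}\cV$ is positive and self-adjoint, with $\cN I\preceq q2^{1-k}H$. This single inequality bounds both the sum and the traces of the matrices $\cN E_j$. After scaling they form a plan, so one transport problem controls every order of feedback.

\textit{Lower bounds:} Conversely, every plan is realized by a distribution, up to a constant. We take covariates in the plane spanned by $e_j$ and a random eigenvector of $G_j$.

\textit{Bias at a finite horizon:} Here each direction must keep its own decay rate, although the fluctuations do not commute with $H$. We expand the product of the updates and group its terms by the slowest spectral band they visit. That band supplies the exponential decay. The transport problem bounds the error that can reach it.

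\section{Examples}\label{sec:examples}

\textit{Noise in a flat direction:} Take any $H$, $\Sigma=H+d\mu E_d$ and $b=1$. The bound \eqref{eq:old} requires $\gamma\le2/((d+1)R^2)$, while Theorem~\ref{thm:main} allows $\gamma=1/R^2$. The factor $(1-\gamma\mu)^s$ then falls below a given level after about $2/(d+1)$ times as many samples.

\textit{Well-conditioned problems:} Since $\rho_*\le\kappa$, no noise structure costs more than a constant factor in the step size when $\kappa=O(1)$. In contrast, $\rhom$ can equal $d$ even for $H=I$.

\textit{A power-law spectrum:} Let $\lambda_j=j^{-a}$ with $a>1$, $\Sigma=E_1$, $s=N$, and $1\le k=(\gamma N)^{1/a}\le d$. Then $\cG\Sigma\preceq I$ and $\OT(\nu,I)=\sum_j\lambda_j\nu(\lambda_j)=\Theta_a(k/N)$. The variance term of Theorem~\ref{thm:finite} is therefore $O_a((1+qk)/n)$. Using only the noise level $\bar\sigma^2=1$ gives order $k/n$, which is larger by a factor of order $\min\{k,1/q\}$.

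\section{Concluding Remarks}

The worst-case effect of mis-specification on mini-batch, tail-averaged SGD is given by a transport problem between the directions where error accumulates and those where it is expensive. We have not optimized the universal constants, and the one in Theorem~\ref{thm:finite} is large. The exact worst-case exponent of the bias remains open, as do lower bounds in the range $\Tr H\le R^2<4\Tr H$.

\appendix
\section{Appendix}

Section~\ref{app:decomp} sets up the recursions and Section~\ref{app:tools} proves two general lemmas. Sections~\ref{app:bias} and~\ref{app:var} bound the bias and the variance. Section~\ref{app:hard} constructs the hard distributions. Section~\ref{app:main} assembles the main results.

\subsection{Notations and Bias-Variance Decomposition}\label{app:decomp}

Let $\eta_t=w_t-w^*$, $Z_t=\frac1b\sum_ix_{ti}x_{ti}^\top-H$ and $\zeta_t=\frac1b\sum_i\epsilon_{ti}x_{ti}$. The pairs $(Z_t,\zeta_t)$ are i.i.d.\ and centered, and
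\[
\eta_t=(B-\gamma Z_t)\eta_{t-1}+\gamma\zeta_t.
\]
Since $\cV Y=\gamma\E[Z_tYZ_t]$, the map $\cV$ is positive and self-adjoint. We have $\cV I\preceq\frac\gamma bH(R^2I-H)$. Condition \eqref{eq:step} gives $\frac\gamma b(R^2-h)\le1-\gamma h$ for $h\le\lambda_1$. Hence, under \eqref{eq:step},
\begin{equation}\label{eq:VI}
\cV I\preceq qH,\qquad\cV I\preceq HB\preceq H.
\end{equation}

Write $\eta_t=\eta_t^{\rm bias}+\eta_t^{\rm var}$. The first process starts from $\eta_0$ and has $\zeta_t$ set to zero, and the second starts from $0$. Let $\Phi_t^{\rm bias}$ and $\Phi_t^{\rm var}$ be their second moment matrices. Let $\Bias$ and $\Var$ be the values of $\E\|\bar\eta\|_H^2$ for their tail averages, where $\|a\|_H^2=a^\top Ha$. By Minkowski's inequality,
\begin{equation}\label{eq:BV}
2\,\Risk\le\big(\sqrt{\Bias}+\sqrt{\Var}\big)^2.
\end{equation}
If $\E[\epsilon\mid x]=0$, conditioning on all covariates gives $2\,\Risk=\Bias+\Var$.

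Define
\[
F_t=\frac1N\sum_{i=\max\{t,s+1\}}^TB^{i-t},\qquad0\le t\le T.
\]
Then $\bar\eta=F_0\eta_0+\gamma\sum_{t=1}^TF_t(\zeta_t-Z_t\eta_{t-1})$. Martingale differences are orthogonal, so
\begin{align}
\Bias&=\ip{HF_0^2}X+\gamma\sum_{t=1}^T\ip{HF_t^2}{\cV\Phi_{t-1}^{\rm bias}},\label{eq:bias}\\
\Var&=\frac{\gamma^2}b\sum_{t=1}^T\ip{HF_t^2}{C_t},\qquad C_t:=\Sigma+\frac b\gamma\cV\Phi_{t-1}^{\rm var}.\label{eq:var}
\end{align}
In \eqref{eq:var}, the cross terms between $\zeta_t$ and $Z_t\eta^{\rm var}_{t-1}$ vanish because $\eta^{\rm var}_{t-1}$ is centered and independent of $(Z_t,\zeta_t)$. The same orthogonality gives $\Phi_t^{\rm var}=\frac{\gamma^2}b\sum_{i=1}^tB^{t-i}C_iB^{t-i}$. Therefore
\begin{equation}\label{eq:Ct}
C_t=\Sigma+\cV\Big(\gamma\sum_{i=1}^{t-1}B^{t-1-i}C_iB^{t-1-i}\Big)\succeq\Sigma+\cV\cG_{t-1}\Sigma.
\end{equation}
Equations \eqref{eq:BV}--\eqref{eq:Ct} hold for every $\gamma>0$.

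\subsection{Lemmas on transport and averaging}\label{app:tools}

\begin{lemma}\label{lem:OT}
Let $f\ge0$, $Y\succeq0$ and $\theta>0$. Let $\cE$ and $\cJ$ be positive self-adjoint maps.
\begin{itemize}
\item[(a)] $\OT$ is monotone, subadditive and positively homogeneous in each argument.
\item[(b)] If $\cE I\preceq\theta I$ and $\cE H\preceq\theta H$, then $\OT(f,\cE Y)\le\theta\,\OT(f,Y)$. In particular, $\OT(f,KYK)\le\|K\|_2^2\,\OT(f,Y)$ when $K$ is a function of $H$.
\item[(c)] If $\cJ\cV I\preceq\theta I$, then $\ip{f(H)}{(\cV\cJ)^kY}\le q\,\theta^{k-1}\OT(f,\cJ Y)$ for every $k\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:OT}.

For (b), let $(G_j)$ be a plan. Then $\Tr\cE G_j=\ip{\cE I}{G_j}\le\theta\lambda_j$ and $\sum_j\cE G_j\preceq\theta H$. So $(\cE G_j/\theta)$ is a plan, and $\ip{G_j}{\cE Y}=\ip{\cE G_j}Y$.

For (c), the map $\cN=\cV(\cJ\cV)^{k-1}$ is positive and self-adjoint, and $\cN I\preceq q\theta^{k-1}H$. Hence
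\[
\sum_j\cN E_j\preceq q\theta^{k-1}H,\qquad\Tr\cN E_j=\ip{\cN I}{E_j}\le q\theta^{k-1}\lambda_j.
\]
So $(\cN E_j/(q\theta^{k-1}))$ is a plan. Finally, $\ip{f(H)}{(\cV\cJ)^kY}=\sum_jf(\lambda_j)\ip{\cN E_j}{\cJ Y}$.
\end{proof}

From now on, write $\phi=\phi_0$.

\begin{lemma}\label{lem:filter}
Suppose $\gamma\lambda_1\le1$.
\begin{itemize}
\item[(a)] $HF_t^2\preceq\phi(H)$ for all $t$, and $\gamma^2\sum_{t=1}^THF_t^2\preceq\nu(H)$.
\item[(b)] $\gamma^2\sum_{T/2<t\le T}HF_t^2\succeq\nu(H)/700$.
\item[(c)] If $\gamma\lambda_1\le1/2$ and $0\le t\le T/2$, then $HF_t^2\succeq\phi_4(H)/36$.
\end{itemize}
\end{lemma}
\begin{proof}
All matrices involved are functions of $H$. Fix an eigenvalue $h$, and put $\beta=1-\gamma h$ and $D=\min\{T,1/(\gamma h)\}\ge1$. Then
\[
\phi(h)=h\min\{1,D/N\}^2,\qquad\nu(h)=\frac{\gamma^2hD^2}{\max\{N,D\}}.
\]
Since $\sum_{r<T}\beta^r\le D$, we have $0\le F_t\le\min\{1,D/N\}$ and $\sum_{t=1}^TF_t\le D$. This proves (a).

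For (b), keep only the terms $\beta^{i-t}/N$ with $i=T-a$ and $t=i-r$, for integers $0\le a<N/4$ and $0\le r<D/4$. They have $t>T/2$ and $\beta^r\ge1-r\gamma h\ge3/4$, so their sum is at least $3D/64$. They involve at most $N/4+D/4+1\le\frac32\max\{N,D\}$ values of $t$. The Cauchy--Schwarz inequality gives $\sum_{t>T/2}F_t^2\ge D^2/(700\max\{N,D\})$.

For (c), the sum defining $F_t$ has at least $N/2$ consecutive powers of $\beta$, and the first exponent is at most $s+1$. Since $\beta\ge\max\{1/2,e^{-2\gamma h}\}$,
\[
F_t\ge\beta^{s+1}\,\frac{1-e^{-\gamma hN/2}}{\gamma hN}\ge\frac16e^{-2\gamma hs}\min\Big\{1,\frac1{\gamma hN}\Big\}.\qedhere
\]
\end{proof}

\subsection{Lemmas for bounding the bias error}\label{app:bias}

In this section \eqref{eq:step} holds, and $\eta_t,\Phi_t$ refer to the bias process. The first lemma uses the contraction argument of \citet{jain18}.

\begin{lemma}\label{lem:biasgeo}
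$\Bias\le4(1-\gamma\mu)^s\Delta_0/(\gamma^2\mu^2N^2)$.
\end{lemma}
\begin{proof}
Let $a_t=\Tr\Phi_t$. By \eqref{eq:VI},
\[
a_t=\ip{B^2+\gamma\cV I}{\Phi_{t-1}}\le\ip B{\Phi_{t-1}}=a_{t-1}-\gamma\ip H{\Phi_{t-1}}.
\]
So $a_t\le(1-\gamma\mu)a_{t-1}$ and $\gamma\Tr\cV\Phi_{t-1}\le a_{t-1}-a_t$. Now write $\bar\eta=F_s\eta_s-\gamma\sum_{t>s}F_tZ_t\eta_{t-1}$. Orthogonality and Lemma~\ref{lem:filter}(a) give
\[
\Bias\le\frac1{\gamma^2N^2\mu}\Big(a_s+\gamma\sum_{t=s+1}^T\Tr\cV\Phi_{t-1}\Big)\le\frac{2a_s}{\gamma^2N^2\mu}.
\]
Finally, $a_0\le2\Delta_0/\mu$.
\end{proof}

The finer bound uses spectral bands. Put $S=s+1\le T$. Let $P_m$ project onto the eigenspaces with $\gamma Sh>m$, so that $P_0=I$ and $P_S=0$. For $0\le m<S$, define
\[
Q_m=P_m-P_{m+1},\qquad z_m=\Big(1-\frac m{2S}\Big)^{-1},\qquad\cJ_mY=\gamma\sum_{r=0}^{T-1}z_m^{r+1}B^rP_mYP_mB^r.
\]
Note that $1\le z_m\le2$ and $z_m^{-S}\le e^{-m/2}$.

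\begin{lemma}\label{lem:band}
Fix $m$. Write $z=z_m$ and $W_\tau=z^{S-\tau}HF_\tau^2P_m$.
\begin{itemize}
\item[(a)] $zBP_m\preceq P_m$, $\ \cJ_mH\preceq2I$, and $\cJ_m\cV I\preceq\frac23I$.
\item[(b)] $W_\tau\preceq\phi(H)$ for $0\le\tau\le T$, and $\gamma\sum_{\tau=0}^TW_\tau\preceq2I$.
\item[(c)] $\ip{f(H)}{(\cV\cJ_m)^lX}\le18\,(2/3)^l\,\Psi(f,X)$ for all $f\ge0$ and $l\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider an eigenvalue $h$ in the range of $P_m$, and put $u=\gamma h\in(m/S,1]$ and $\beta=1-u$. Then $1/z\ge1-u/2\ge\beta$, and
\begin{equation}\label{eq:geo}
\gamma h\sum_{r\ge0}z^{r+1}\beta^{2r}=\frac u{1/z-\beta^2}\le\frac1{3/2-u}\le2.
\end{equation}
Together with $\cV I\preceq HB$ and $(1-u)/(3/2-u)\le2/3$, this proves (a).

For $\tau\ge S$, the first claim in (b) follows from Lemma~\ref{lem:filter}(a). For $\tau<S$, use in addition $F_\tau=\beta^{S-\tau}F_S$ and $z\beta^2\le1$. Next, by Cauchy--Schwarz,
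\[
z^{S-\tau}F_\tau^2\le\frac1N\sum_{i=\max\{\tau,S\}}^T(z\beta^2)^{i-\tau}.
\]
Summing over $\tau$ and applying \eqref{eq:geo} proves the second claim.

For (c), we first show that $\OT(f,\cJ_mX)\le12\,\OT(f,\cG X)$. We have $\cJ_0=\cG$, so suppose $m\ge1$. Let $\ell=\lceil S/m\rceil\le T$ and $K_a=(\sqrt zB)^{a\ell}P_m$. Splitting the sum over $r$ into blocks of length $\ell$ gives
\[
\cJ_mX\preceq z^\ell\sum_{a\ge0}K_a(\cG X)K_a.
\]
Here $z^\ell\le e^{m\ell/S}\le e^2$. Also $\|K_a\|_2^2\le e^{-a}$, because $z\beta^2\le\beta\le e^{-m/S}$. Lemma~\ref{lem:OT}(a,b) gives the factor $e^2/(1-e^{-1})<12$.

For $l\ge1$, part (c) now follows from Lemma~\ref{lem:OT}(c) with $\theta=2/3$. The case $l=0$ is immediate.
\end{proof}

\begin{lemma}\label{lem:biasfine}
$\Bias\le C'\,\Psi(\phi_{1/4},X)$ for a universal constant $C'$.
\end{lemma}
\begin{proof}
\emph{Step 1: expansion.} Expand each product $\prod_t(B-\gamma Z_t)$ according to the set of times at which $Z_t$ is chosen. Terms belonging to different sets are orthogonal, because the $Z_t$ are independent and centered. Since they are also identically distributed,
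\[
\Bias=\sum_{k\ge0}\ \sum_{r_0,\dots,r_{k-1}}\gamma^{2k}\,\E\big\|F_\tau Z_kB^{r_{k-1}}\cdots Z_1B^{r_0}\eta_0\big\|_H^2.
\]
The inner sum is over integers $r_j\ge0$ with $\tau:=\sum_{j<k}(r_j+1)\le T$.

\emph{Step 2: the slowest band.} Each term has $k+1$ deterministic factors, numbered $0,\dots,k$ from the right. Insert $I=\sum_mQ_m$ next to each of them. Group the resulting products by the smallest index $m$ that occurs and the last position $l$ at which it occurs. The sum of the group $(m,l)$ is the product with the projection $\Pi_j$ at position $j$, where
\[
\Pi_j=P_m\ \ (j<l),\qquad\Pi_l=Q_m,\qquad\Pi_j=P_{m+1}\ \ (j>l).
\]
Since $\sum_{m,l}(m+1)^{-2}\le2(k+1)$, Cauchy--Schwarz yields
\begin{equation}\label{eq:split}
\Bias\le2\sum_{m<S}(m+1)^2\sum_{k\ge0}(k+1)\sum_{l=0}^kU_{m,l,k},
\end{equation}
where $U_{m,l,k}$ is the inner sum of Step~1 with these projections inserted.

Fix $m,l,k$, and take $z$ and $W_\tau$ from Lemma~\ref{lem:band}. Put $\cA_{j,r}Y=\gamma z^{r+1}B^r\Pi_jY\Pi_jB^r$. Taking the expectations over $Z_1,\dots,Z_k$ in turn gives
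\begin{equation}\label{eq:U}
U_{m,l,k}=z^{-S}\sum_{r_0,\dots,r_{k-1}}\ip{W_\tau\Pi_k}{\cV\cA_{k-1,r_{k-1}}\cdots\cV\cA_{0,r_0}X}.
\end{equation}

\emph{Step 3: bounding one group.} Let $Y_l=(\cV\cJ_m)^lX$. We claim that
\begin{equation}\label{eq:claim}
U_{m,l,k}\le60\,(m+1)^4z^{-S}(2/3)^{k-l}\ip{\phi(H)Q_m}{Y_l}.
\end{equation}
All maps in \eqref{eq:U} are positive. So, once the dependence on $\tau$ has been removed, each remaining $r_j$ may be summed freely over $0,\dots,T-1$, using $\sum_r\cA_{j,r}Y=\Pi_j(\cJ_mY)\Pi_j$. The positions $j<l$ then produce $Y_l$. If $W_\tau\Pi_k$ has been replaced by a multiple of $I$, each position $l<j<k$ contributes a factor at most $2/3$. This follows by taking adjoints, since $\Pi_j(\cJ_m\cV I)\Pi_j\preceq\frac23I$.

\emph{Case $l=k$.} Here $W_\tau\Pi_k\preceq\phi(H)Q_m$, which gives \eqref{eq:claim}.

\emph{Case $l<k$ and $S\le N$.} Let $h_m=(m+1)/(\gamma S)\ge1/(\gamma N)$. The function $\phi$ decreases on $[1/(\gamma N),\infty)$, so $W_\tau P_{m+1}\preceq\phi(h_m)I$. Using $\cV I\preceq H$ at position $l$,
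\[
U_{m,l,k}\le z^{-S}(2/3)^{k-l-1}\ip{\phi(h_m)\,Q_m(\cJ_mH)Q_m}{Y_l}.
\]
It suffices to show that $\phi(h_m)Q_m(\cJ_mH)Q_m\preceq2\phi(H)Q_m$. Consider an eigenvalue $h$ in the range of $Q_m$, so that $h\le h_m$. If $h\ge1/(\gamma N)$, then $\phi(h_m)\le\phi(h)$, and we use $\cJ_mH\preceq2I$. Otherwise $m=0$ and $z=1$. The corresponding eigenvalue of $\cJ_0H$ is then at most $\gamma Th\le2\gamma Nh$, while $\phi(h_m)\le1/(\gamma N)$ and $\phi(h)=h$.

\emph{Case $l<k$ and $S>N$.} Now $T\le2S$. We dominate $\cA_{l,r}$ by a map that does not depend on $r$. Let $\tilde B=\sqrt zB$ and $D_i=(I-\tilde B)\tilde B^iQ_m$. On the range of $Q_m$ we have $0\preceq B\preceq\tilde B\preceq I$. Hence $\|D_i\|_2\le(m+1)/S$.

Since $\tilde B^rQ_m=Q_m-\sum_{i<r}D_i$, Cauchy--Schwarz shows that, for all PSD $Y$ and $r<T$,
\[
\cA_{l,r}Y\preceq\gamma z\,\cU Y,\qquad\cU Y:=2Q_mYQ_m+2T\sum_{i<T}D_iYD_i.
\]
After this replacement in \eqref{eq:U}, only $W_\tau$ depends on $r_l$. Sum over $r_l$ first, with the other indices fixed, and use $\gamma\sum_\tau W_\tau\preceq2I$. Then sum the other indices as above. Since $z\le2$ and $\cU$ is self-adjoint,
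\[
U_{m,l,k}\le4z^{-S}(2/3)^{k-l-1}\ip{\cU H}{Y_l}.
\]
Finally, $\gamma Nh\le m+1$ on the range of $Q_m$, so
\[
\cU H\preceq\big(2+8(m+1)^2\big)HQ_m\preceq10\,(m+1)^4\phi(H)Q_m.
\]
This proves \eqref{eq:claim} in all cases.

\emph{Step 4: summation.} On the range of $Q_m$ we have $\gamma sh\le m+1$. Therefore $\phi(H)Q_m\preceq e^{(m+1)/4}\phi_{1/4}(H)$. Combining \eqref{eq:split}, \eqref{eq:claim}, Lemma~\ref{lem:band}(c) and $z^{-S}\le e^{-m/2}$ gives
\[
\Bias\le2160\,e^{1/4}\Big(\sum_{m\ge0}(m+1)^6e^{-m/4}\Big)\Big(\sum_{k\ge0}(k+1)^2(2/3)^k\Big)\Psi(\phi_{1/4},X).
\]
Both series converge.
\end{proof}

\subsection{Lemmas for bounding the variance error}\label{app:var}

\begin{lemma}\label{lem:var}
Under \eqref{eq:step}, $\ \Var\le\frac1b\big(\ip{\nu(H)}\Sigma+2q\,\OT(\nu,\cG\Sigma)\big)$.
\end{lemma}
\begin{proof}
By \eqref{eq:VI}, $\cG\cV I\preceq\cG_\infty(HB)=B(2I-\gamma H)^{-1}\preceq\frac12I$. Lemma~\ref{lem:OT}(c) with $f=1$ shows that $C^*=\sum_{k\ge0}(\cV\cG)^k\Sigma$ converges. It satisfies $C^*=\Sigma+\cV\cG C^*$, so induction in \eqref{eq:Ct} gives $C_t\preceq C^*$ for $t\le T$. By \eqref{eq:var} and Lemma~\ref{lem:filter}(a), $b\,\Var\le\ip{\nu(H)}{C^*}$. Now apply Lemma~\ref{lem:OT}(c), with $\theta=1/2$, to each term with $k\ge1$.
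\end{proof}

\begin{lemma}\label{lem:lyap}
If $0<\gamma\lambda_1<2$, then $\cG_\infty\Sigma\succeq A$. If $\gamma\lambda_1\le1$, then $\OT(f,\cG_\infty\Sigma)\le2\,\OT(f,A)$ for every $f\ge0$.
\end{lemma}
\begin{proof}
The matrix $Y=\cG_\infty\Sigma$ satisfies $Y-BYB=\gamma\Sigma$. Equivalently, $Y=A+\cE Y$, where $\cE Y=\gamma\cL^{-1}(HYH)$. The map $\cE$ is positive, which gives the first claim. It is also self-adjoint, with $\cE I=\gamma H/2$ and $\cE H=\gamma H^2/2$. For $\gamma\lambda_1\le1$, Lemma~\ref{lem:OT}(a,b) gives $\OT(f,Y)\le\OT(f,A)+\frac12\OT(f,Y)$.
\end{proof}

\subsection{A distribution for every plan}\label{app:hard}

\begin{lemma}\label{lem:hard}
Let $R^2\ge4\Tr H$ and $\Sigma\succeq0$, and let $(G_j)$ be a plan. There is a distribution in $\cP(H,\Sigma,R)$, with $\|x\|\le R$, bounded noise and $\E[\epsilon\mid x]=0$, such that for all $\gamma,b$, all $f\ge0$ and all PSD $Y$,
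\[
\ip{f(H)}{\cV Y}\ge\frac q{64}\sum_jf(\lambda_j)\ip{G_j}Y.
\]
\end{lemma}
\begin{proof}
We may assume that all constraints in \eqref{eq:plan} are equalities. Indeed, if $H'=H-\sum_jG_j\ne0$, add $(\lambda_j-\Tr G_j)H'/\Tr H'$ to each $G_j$. This only increases the right side.

\emph{Construction.} Draw $J=j$ with probability $\lambda_j/\Tr H$. Given $J=j$, draw a unit vector $u$ with $\E[uu^\top\mid J=j]=G_j/\lambda_j$, using the eigendecomposition of this matrix of trace one. With an independent uniform angle $\vartheta$, put
\[
v=e_J\cos\vartheta+u\sin\vartheta.
\]
Then $\|v\|^2\le2$ and $\E vv^\top=H/\Tr H$.

Diagonalizing $H^{-1/2}\Sigma H^{-1/2}$ gives vectors $a_i\ne0$ and numbers $\omega_i\ge0$ with $H=\sum_ia_ia_i^\top$ and $\Sigma=\sum_i\omega_ia_ia_i^\top$. Draw $i$ with probability $\|a_i\|^2/\Tr H$, and put $v'=a_i/\|a_i\|$.

Let $p=\Tr H/R^2\le1/4$. With an independent uniform sign, set
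\[
(x,\epsilon)=\begin{cases}(Rv/\sqrt2,\ 0)&\text{with probability }p,\\(Rv'/\sqrt2,\ \pm\sqrt{2\omega_i})&\text{with probability }p,\\(0,0)&\text{otherwise,}\end{cases}
\qquad y=\ip{w^*}x+\epsilon.
\]
Each of the first two branches contributes $H/2$ to $\E xx^\top$, and the second gives $\E\epsilon^2xx^\top=\Sigma$. Also $\|x\|\le R$ and $\E[\epsilon\mid x]=0$. So the distribution belongs to $\cP(H,\Sigma,R)$.

\emph{Fourth moments.} If $\xi$ is uniform on the unit circle and $c,c'\in\mathbb R^2$, then
\[
\E\big[\ip\xi c^2\ip\xi{c'}^2\big]=\tfrac18\big(\|c\|^2\|c'\|^2+2\ip c{c'}^2\big).
\]
Consequently $\E_\vartheta[\ip vg^2\ip v{g'}^2]\ge\frac18\ip{e_J}g^2\ip u{g'}^2$ for all $g,g'\in\mathbb R^d$. Decompose $f(H)$ and $Y$ into PSD matrices of rank one. The first branch alone gives
\[
\ip{f(H)}{\cM Y}\ge p\,\frac{R^4}4\cdot\frac18\,\E\big[f(\lambda_J)\,u^\top Yu\big]=\frac{R^2}{32}\sum_jf(\lambda_j)\ip{G_j}Y.
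\]
For any vector $g$, Cauchy--Schwarz gives
\[
g^\top HYHg=\big\|\E[Y^{1/2}xx^\top g]\big\|^2\le\Pr(x\ne0)\,g^\top(\cM Y)g.
\]
Since $\Pr(x\ne0)\le1/2$, we get $\cV Y\succeq\frac\gamma{2b}\cM Y$, and the lemma follows.
\end{proof}

\subsection{Main Results}\label{app:main}

\subsubsection{Proof of Theorem~\ref{thm:main}}
We have $\nu(h)\le1/(Nh)$ and $\cG\Sigma\preceq\cG_\infty\Sigma$. Lemmas~\ref{lem:var} and~\ref{lem:lyap} therefore give
\[
\Var\le\frac{\sm+4q\,\OT(h^{-1},A)}{bN}=(1+2q\rho_*)\frac{\sm}{bN}.
\]
Together with Lemma~\ref{lem:biasgeo} and \eqref{eq:BV}, this is \eqref{eq:main}. If $\gamma\le\gamma_*$, then $q\rho_*\le1$, and \eqref{eq:step} holds because $\rho_*\ge1$. The second bound follows from $\Risk\le\Bias+\Var$.\qed

\subsubsection{Proof of Lemma~\ref{lem:rho}}
The plan $G_j=\lambda_jE_j$ has value $\Tr A$, so $\rho_*\ge1$. Every plan has $\ip{G_j}A\le\lambda_j\|A\|_2$, so $\rho_*\le\rhom$.

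For a unit vector $a$ and any plan, the numbers $p_j=a^\top G_ja/\lambda_j$ are feasible in the definition of $d_H$. Thus $\sum_jG_j/\lambda_j\preceq d_HI$, which gives $\rho_*\le d_H$. For $\Sigma=E_1$, equality is attained by $G_j=p_j\lambda_jE_1$ with an optimal $p$.

For $\Sigma=H+d\mu E_d$ we have $A=(I+dE_d)/2$, so $\Tr A=d$ and $\rhom=(d+1)/2$. The trace constraints give $\OT(h^{-1},I)\le d$. The constraint on the sum gives $\OT(h^{-1},E_d)\le\ip H{E_d}/\mu=1$. Hence $\OT(h^{-1},A)\le d$, and $\rho_*=1$.\qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}
Apply Lemma~\ref{lem:hard} to a plan that attains $\OT(h^{-1},A)$. This plan does not depend on $\gamma,b,s$ or $w_0$. For $t>s$ we have $\gamma NF_t=H^{-1}(I-B^{T-t+1})$. Hence, by \eqref{eq:var},
\begin{equation}\label{eq:cesaro}
bN\,\Var=\frac1N\sum_{t=s+1}^T\ip{H^{-1}(I-B^{T-t+1})^2}{C_t}+O(1/N).
\end{equation}
The remainder consists of the $s$ terms with $t\le s$, for which $F_t=O(1/N)$. Since $\|B\|_2<1$, we may insert \eqref{eq:Ct} and pass to the limit. Lemmas~\ref{lem:lyap} and~\ref{lem:hard} then give
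\[
\liminf_{N\to\infty}bN\,\Var\ge\ip{H^{-1}}{\Sigma+\cV\cG_\infty\Sigma}\ge\sm+\frac q{64}\OT(h^{-1},A)=\Big(1+\frac{q\rho_*}{128}\Big)\sm.
\]
For this distribution, $2\,\Risk=\Bias+\Var\ge\Var$.\qed

\subsubsection{Proof of Lemma~\ref{lem:single}}
Let $\widehat H=H+Z_1$, so that $\cM_bY=\E[\widehat HY\widehat H]$. The map $\cK$ is positive. It is also self-adjoint, with nonnegative spectrum, for the inner product $\ip Y{Y'}_\cL=\ip Y{\cL Y'}$. Its norm for this inner product is therefore $\Lambda$. Testing on $E_1$ gives $\Lambda\ge\lambda_1/2$, so $\|B\|_2<1$.

The recursion
\[
\Phi_t^{\rm var}=\E\big[(I-\gamma\widehat H)\Phi_{t-1}^{\rm var}(I-\gamma\widehat H)\big]+\frac{\gamma^2}b\Sigma
\]
has the unique fixed point $\frac\gamma bY$, where $Y=\sum_{k\ge0}\gamma^k\cK^kA\succeq0$. Starting from zero, its iterates increase and stay below this fixed point, so they converge to it. Thus $C_t\to\Sigma+\cV Y=\cL Y-\gamma HYH$. Equation \eqref{eq:cesaro} holds for every distribution, and gives
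\[
\sm\,\cI(\gamma)=\sm+\ip{H^{-1}}{\cV Y}=\ip{2I-\gamma H}Y.
\]
The middle expression shows that $\cI\ge1$ and that $\cI$ is nondecreasing in $\gamma$. The last one gives
\begin{equation}\label{eq:series}
(1-\gamma\lambda_1/2)\sum_{k\ge0}\gamma^kc_k\le\cI(\gamma)\le\sum_{k\ge0}\gamma^kc_k.
\end{equation}

Next, $\Tr\cK^kA=\ip{H^{-1}/2}{\cK^kA}_\cL$, with $\|H^{-1}/2\|_\cL^2\le d/(2\mu)$ and $\|A\|_\cL^2\le2\lambda_1(\Tr A)^2$. Hence $c_k\le\sqrt{d\kappa}\,\Lambda^k$, and so $c_k\le(2\Gamma)^k$ for every $k$. By \eqref{eq:series}, $\cI(\gamma)\le2$ when $\gamma\le1/(4\Gamma)$.

The lower bound is immediate if $\gamma\Gamma\le2$. Otherwise $\Gamma\ne\Lambda$, so $\Gamma^k=c_k$ for some $k\ge1$. Then $\cI(\gamma)\ge\cI(\gamma/2)\ge\frac12(\gamma\Gamma/2)^k\ge\gamma\Gamma/4$.\qed

\subsubsection{Proof of Theorem~\ref{thm:finite}}
Part (a) follows from \eqref{eq:BV} and Lemmas~\ref{lem:biasfine} and~\ref{lem:var}.

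For (b), let $T_1=\lfloor T/2\rfloor\ge T/3$. In \eqref{eq:bias}, keep the terms with $t\le T_1$. The mean of $\eta^{\rm bias}_t$ is $B^t\eta_0$, so $\Phi_t^{\rm bias}\succeq B^tXB^t$. In \eqref{eq:var}, keep the terms with $t>T/2$ and use \eqref{eq:Ct}. Lemma~\ref{lem:filter}(b,c) gives
\begin{equation}\label{eq:low}
\Bias\ge\frac1{36}\ip{\phi_4(H)}{X+\cV\cG_{T_1}X},\qquad\Var\ge\frac1{700\,b}\ip{\nu(H)}{\Sigma+\cV\cG_{T_1}\Sigma}.
\end{equation}
For PSD $Y$ we have $\cG Y\preceq\sum_{a=0}^2B^{aT_1}(\cG_{T_1}Y)B^{aT_1}$. Lemma~\ref{lem:OT}(a,b) then shows that $\OT(f,\cG Y)\le3\,\OT(f,\cG_{T_1}Y)$.

Take optimal plans for $\OT(\phi_4,\cG_{T_1}X)$ and $\OT(\nu,\cG_{T_1}\Sigma)$. Their average is a plan, and we apply Lemma~\ref{lem:hard} to it. For both $(f,Y)=(\phi_4,X)$ and $(f,Y)=(\nu,\Sigma)$, the resulting distribution satisfies
\[
\ip{f(H)}{\cV\cG_{T_1}Y}\ge\frac q{384}\OT(f,\cG Y).
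\]
Insert this in \eqref{eq:low} and use $2\,\Risk=\Bias+\Var$.\qed

\subsubsection{Proof of Corollary~\ref{cor:more}}
The proofs of the two upper bounds use $\OT$ only through Lemma~\ref{lem:OT}. Parts (a) and (b) of that lemma hold for $\OT_\cF$ with the same proofs.

Part (c) is applied with $(\cJ,\theta)=(\cG,\frac12)$ or $(\cJ_m,\frac23)$. In both cases $\cJ H\preceq2I$ and $\theta\ge\frac12$. For $g\in\cF$, put $Y_g=\sum_jg_jE_j$. Then $\cV Y_g\preceq qH$, and so $\cJ\cV Y_g\preceq2I\preceq4\theta I$. It follows that $\cN Y_g\preceq4q\theta^{k-1}H$ for every $k\ge1$. Hence the plan $(\cN E_j/(4q\theta^{k-1}))$ satisfies the added constraints, and (c) holds with $4\,\OT_\cF$ in place of $\OT$.\qed

\end{document}
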